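# Matching the Risk of Kernel Ridge Regression with Few Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of an $n\times n$ kernel matrix must be read to come within a factor $1+\epsilon$ of the statistical risk of kernel ridge regression. Nyström methods read $\tilde O(nd/\epsilon)$ entries, where $d$ is the effective dimension. Fernández, Woodruff and Yasuda (2019) asked for a tight lower bound. We show that the answer depends on the form of the output: a) returning the coefficients of a kernel predictor takes $\Theta(nd/\sqrt\epsilon)$ queries, so Nyström methods are not optimal, and b) returning the fitted values takes $\Theta(nd/\epsilon)$ queries. Both bounds are capped at $n^2$ and are tight up to an additive $O(nd\log d)$. Our algorithm adapts the landmarking analysis of Kar and Jain to replace the kernel by an unbiased, indefinite similarity matrix. We also show that approximating the ridge objective to relative error $\epsilon$ takes $\tilde\Theta(nd+\sqrt{nd^3/\epsilon})$ queries, with the same cap, which answers a second question of Fernández et al.

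## 1 Introduction

This paper aims to determine how much of a kernel matrix is needed to predict as well as kernel ridge regression (KRR). The usual way to avoid computing all $n^2$ entries is the Nyström method, which restricts the predictor to the span of a few landmarks. A line of work [4, 5, 6] shows that $O(\frac{nd}{\epsilon}\log\frac d\epsilon)$ entries then suffice to preserve the fixed-design risk up to a factor $1+\epsilon$.

El Alaoui and Mahoney [5] asked whether the effective dimension also gives a lower bound. Fernández, Woodruff and Yasuda [7] proved an $\Omega(nd/\epsilon)$ bound for a different task, that of approximating the KRR coefficient vector in Euclidean norm. They left open [7, Section 1.4] the complexity of 1) approximating the statistical risk and 2) approximating the objective value. We settle both.

Our starting point is the work of Kar and Jain [1] on regression with indefinite similarity functions, which builds on [2, 3]. It rests on two observations. First, a weighted sum of similarities over the whole domain can be estimated from random landmarks, with an error governed by the size of the weights and with no need for positive semi-definiteness (PSD). Second, the optimality conditions of a regularized problem control these weights. For the squared loss, the weights are proportional to the residuals.

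Together these say that landmarking adds *zero-mean* noise on the scale of the residuals. A zero-mean error of relative size $\sqrt\epsilon$ raises a squared risk by only a factor $1+O(\epsilon)$. A Nyström approximation errs in one direction, so its error can enter the risk at first order. We therefore keep a coarse Nyström approximation and estimate what it leaves out using random landmarks drawn separately for each point. The main difficulty is that the residuals contain label noise of total size about $n\sigma^2$, which may far exceed the risk. We handle this by controlling the sampling variance in every row and every column.

**Related Work**: Earlier results fall into three groups. a) Risk bounds for the Nyström method were given for uniform sampling [4] and for ridge leverage score sampling [5, 6]. The bound of Musco and Musco [6] is the best we know of, and their algorithm is our first step. b) Query lower bounds were given for additive optimization error by Cesa-Bianchi, Mansour and Shamir [8], and for the coefficient vector by [7]. We borrow their device of hiding points in blocks. Their bounds do not apply to the risk, since a predictor far from the KRR solution may still predict well. c) Several of our tools appear in other algorithms: entrywise sampling of kernels [9], Nyström approximations as control variates [10] and as preconditioners [11], and recovery of a full solution from the dual variables of a reduced one [12]. To our knowledge, none of these yields a relative risk bound below the Nyström query count.

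## 2 Problem formulation and Preliminaries

Let $K$ be an $n\times n$ PSD matrix. Dividing $K$ by the ridge parameter, we may take that parameter to be $1$. Put
$$A=(K+I)^{-1},\qquad H=KA=I-A .$$
The effective dimension is $\operatorname{tr}H$. Given labels $z\in\mathbb R^n$, KRR returns $\alpha^*=Az$, whose fitted values are $Hz$.

In the fixed-design model $z=f+\xi$, where $f\in\mathbb R^n$ is arbitrary and $\xi$ has mean zero and covariance $\sigma^2I$. The risk of KRR is
$$\mathcal R=\mathbb E\|Hz-f\|^2=\|Af\|^2+\sigma^2\|H\|_F^2 .$$

**Definition 1** (Query algorithms). An algorithm receives $z$ and a number $d$ with $10\le d\le n$ and $\operatorname{tr}H\le d$. It may query entries of $K$ adaptively. Its *cost* is its largest expected number of queries over such inputs. A *coefficient algorithm* returns $\alpha\in\mathbb R^n$, which represents the predictions $\hat y=K\alpha$. A *value algorithm* returns $\hat y$ itself.

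Coefficient algorithms are the model used in [7, 8].

**Definition 2** (Competitiveness). An algorithm is *$(\epsilon,\delta)$-competitive* if for every admissible $K$ there is an event $\mathcal E$, determined by $K$ and the algorithm's coins, with $\mathbb P[\mathcal E]\ge1-\delta$ and
$$\mathbb E\big[\|\hat y-f\|^2\mid\mathcal E\big]\le(1+\epsilon)\mathcal R$$
for every $f$ and every noise distribution as above.

This covers both the guarantee of [4], which averages over the coins, and those of [5, 6], which hold for each outcome of the coins in a good event. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$.

### 2.1 Utility

For $S\subseteq[n]$, let $K_S=K_{:,S}K_{S,S}^+K_{S,:}$ be the Nyström approximation. If $K$ is the Gram matrix of vectors $\phi_i$, then $R=K-K_S$ is the Gram matrix of their components orthogonal to $\{\phi_j:j\in S\}$. Thus $0\preceq R\preceq K$, and $R$ decreases as $S$ grows. Once the columns in $S$ are known, an entry of $R$ costs one query.

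With $M=(K_S+I)^{-1}$, the KRR solution satisfies $\alpha^*=M(z-R\alpha^*)$. Algorithm 1 iterates this equation using unbiased sparse estimates $\hat R$ of $R$. The implied similarity matrix $K_S+\hat R$ need be neither PSD nor symmetric.

> **Algorithm 1** Ridge regression with unbiased landmarking
>
> **Input:** $z,d,\delta$ and integers $s,L$.
>
> 1. Use Lemma 9 to find $S_0$ with $K-K_{S_0}\preceq I/8$. If the bounds of that lemma on queries, size or trace are exceeded, return $0$.
> 2. Draw $j$ uniformly from $\{s,\dots,2s-1\}$. Form $S$ by adding to $S_0$ a further $j$ independent indices, drawn in proportion to the diagonal of $K-K_{S_0}$. Set $R=K-K_S$ and $M=(K_S+I)^{-1}$.
> 3. Set $\alpha_0=0$. For $t=1,\dots,L$, draw a fresh $\hat R_t$ using Lemma 11 with $\eta_t=2^{-t-2}$, and set $\alpha_t=M(z-\hat R_t\alpha_{t-1})$.
> 4. Return $\alpha_L$.

### 2.2 Tightness

For the lower bounds we draw $f$ from a prior under which KRR is Bayes optimal. Any deviation from $Hz$ then adds to the risk. The next lemma shows that a deviation cannot be avoided.

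**Lemma 3.** *There are absolute constants $c,k_0>0$ such that for every integer $k$ with $k_0\le k\le n/d$, there is a distribution over PSD matrices of trace at most $d$ with the following property. Draw $K$ from it, draw $f\sim N(0,K)$ and $\xi\sim N(0,I)$, and run any algorithm of cost at most $cndk$.*

*a) For a coefficient algorithm, $\|K\alpha-Hz\|^2\ge cd/k^2$ with probability at least $0.9$.*

*b) For a value algorithm, $\|\hat y-Hz\|^2\ge cd/k$ with probability at least $0.4$.*

All lower bounds below assume that $\epsilon$ and $d/n$ are at most a small absolute constant.

## 3 Applications

We now apply these tools to the three guarantees. The proofs of Lemma 3 and of the theorems are in the supplementary material. Every upper bound can be capped at $n^2$ by running exact KRR.

### 3.1 Risk of a kernel predictor

**Theorem 4.** *With $s=\lceil d/\sqrt\epsilon\rceil$ and $L=\lceil\log_2(2/\epsilon)\rceil$, Algorithm 1 is $(\epsilon,\delta)$-competitive and has cost*
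$$O\Big(\frac{nd}{\sqrt\epsilon}+nd\log\frac d\delta\Big).$$
*Moreover, every $(\epsilon,1/3)$-competitive coefficient algorithm has cost $\Omega(\min\{n^2,nd/\sqrt\epsilon\})$.*

For constant $\delta$, the bounds match up to constants whenever $\epsilon\le1/\log^2d$. The saving is in training: evaluating the predictor at a point takes up to $n$ kernel evaluations, as it does for exact KRR.

The risk in Theorem 4 is averaged over the coins. A number of extra queries independent of $n$ gives a guarantee for a single run.

**Theorem 5.** *A variant of Algorithm 1 of cost $O(nd/\sqrt\epsilon+nd\log(d/\delta)+d^2/\epsilon^2)$ has the following property. For every $K,f,\sigma$, with probability at least $0.9-\delta$ over the coins, $\mathbb E_\xi\|K\alpha-f\|^2\le(1+\epsilon)\mathcal R$.*

### 3.2 Fitted values and sparse predictors

When the predictions must be written out, the Nyström rate is the correct one.

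**Theorem 6.** *Run Steps 1 and 2 with $s=\lceil6d/\epsilon\rceil$ and return $\hat y=K_SMz$. This value algorithm is $(\epsilon,\delta)$-competitive and has cost $O(nd/\epsilon+nd\log(d/\delta))$. Moreover, every $(\epsilon,1/3)$-competitive value algorithm has cost $\Omega(\min\{n^2,nd/\epsilon\})$.*

If $\alpha$ has $m$ nonzero entries, then $nm$ queries determine $K\alpha$. This gives the following answer to the question of [5] in its original setting of statistical risk.

**Corollary 7.** *If an $(\epsilon,1/3)$-competitive coefficient algorithm has cost $Q$ and returns at most $m$ nonzero coefficients, then $Q+nm=\Omega(\min\{n^2,nd/\epsilon\})$. In particular, a Nyström method with $m$ landmarks and cost $O(nm)$ needs $m=\Omega(\min\{n,d/\epsilon\})$.*

### 3.3 Objective value

The KRR objective is $J(\alpha)=\|K\alpha-z\|^2+\alpha^\top K\alpha$. Here $z$ is arbitrary.

**Theorem 8.** *There is a coefficient algorithm of cost $O\big((nd+\sqrt{nd^3/\epsilon})\log(d/\epsilon)\big)$ that achieves $J(\alpha)\le(1+\epsilon)J(\alpha^*)$ with probability at least $2/3$ on every input. Moreover, every algorithm with this guarantee has cost $\Omega(\min\{n^2,\ nd+\sqrt{nd^3/\epsilon}\})$.*

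Thus, up to logarithms, relative error $d/n$ costs no more than a small constant relative error.

## 4 Conclusion

We determined the number of kernel evaluations needed to approximate the risk and the objective of KRR. Unbiased landmarking improves the Nyström dependence on $\epsilon$ quadratically, and no further improvement is possible.

Two questions remain. One is whether the logarithmic terms can be removed. The other is whether the $1/\sqrt\epsilon$ rate survives when one outcome of the coins must serve all $f$ simultaneously, as it does in [6].

## References

[1] P. Kar, P. Jain. Supervised learning with similarity functions. NIPS 2012.

[2] M.-F. Balcan, A. Blum. On a theory of learning with similarity functions. ICML 2006.

[3] N. Srebro. How good is a kernel when used as a similarity measure? COLT 2007.

[4] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT 2013.

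[5] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS 2015.

[6] C. Musco, C. Musco. Recursive sampling for the Nyström method. NIPS 2017.

[7] M. Fernández, D. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. ICML 2019. arXiv:1905.06394.

[8] N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. COLT 2015.

[9] D. Achlioptas, F. McSherry, B. Schölkopf. Sampling techniques for kernel methods. NIPS 2001.

[10] T. Evans, P. Nair. Quadruply stochastic Gaussian processes. arXiv:2006.03015.

[11] Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. SIAM J. Matrix Anal. Appl., 2023.

[12] L. Zhang, M. Mahdavi, R. Jin, T. Yang, S. Zhu. Recovering the optimal solution by dual random projection. COLT 2013.

[13] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.

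[14] Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. Comm. Pure Appl. Math., 2025.

[15] B. Rogozin. An estimate for concentration functions. Theory Probab. Appl., 1961.

# Supplementary Material

Results taken from other work carry a citation in their heading.

## Appendix A: Proofs of supplementary theorems

Lemmas 9 to 11 analyze the three steps of Algorithm 1. Lemma 12 is used in the lower bound.

**Lemma 9** (Spectral Nyström approximation [6]). *Let $0<\gamma\le1$ and $D=d/\gamma$. There is a randomized algorithm that, with probability at least $1-\delta$, makes $O(nD\log(D/\delta))$ queries and returns a set $S_0$ of size $O(D\log(D/\delta))$ with $K-K_{S_0}\preceq\gamma I$. In that case $\operatorname{tr}(K-K_{S_0})\le2d$.*

*Proof.* The first statement is the main theorem of [6], since $\operatorname{tr}K(K+\gamma I)^{-1}\le D$. If $\mu_i$ is the $i$-th eigenvalue of $K$, then that of $K-K_{S_0}$ is at most $\min\{\mu_i,1\}\le2\mu_i/(1+\mu_i)$. Summing gives the trace bound. ∎

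**Lemma 10** (Common landmarks). *Fix $S_0$ and let $T=\operatorname{tr}(K-K_{S_0})$. After Step 2, for every fixed $x\in\mathbb R^n$,*
$$\mathbb E\|R\|_F^2\le T^2/s,\qquad \mathbb E\|Rx\|^2\le T^2\|x\|^2/s^2 .$$

*Proof.* We combine adaptive sampling [13] with a one-step decrement of the kind used in [14]. Assume $T>0$. Write $K-K_{S_0}$ as the Gram matrix of vectors $u_i$, so that $i$ is drawn with probability $p_i=\|u_i\|^2/T$. Let $\Pi_j$ project onto the orthogonal complement of the first $j$ vectors drawn, $u_{i_1},\dots,u_{i_j}$. Let $R_j$ be the Gram matrix of the vectors $\Pi_ju_i$.

Put $\Sigma=\sum_iu_iu_i^\top$ and $\hat\Sigma=\frac1j\sum_lu_{i_l}u_{i_l}^\top/p_{i_l}$. Since $\Pi_j\hat\Sigma=0$,
$$\|R_j\|_F=\|\Pi_j\Sigma\Pi_j\|_F\le\|\Sigma-\hat\Sigma\|_F .$$
The matrix $\hat\Sigma$ averages $j$ independent unbiased estimates of $\Sigma$, each of Frobenius norm $T$. So $\mathbb E\|R_j\|_F^2\le T^2/j$, which proves the first bound.

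Next let $y=\sum_ix_iu_i$. Its unbiased estimate $\frac1s\sum_{l\le s}x_{i_l}u_{i_l}/p_{i_l}$ is annihilated by $\Pi_s$, so $\mathbb E\|\Pi_sy\|^2\le T\|x\|^2/s$. Drawing index $i$ at step $j+1$ lowers $\|\Pi_jy\|^2$ by at least
$$\langle\Pi_jy,u_i\rangle^2/\|u_i\|^2=(R_jx)_i^2/\|u_i\|^2 .$$
The expected decrease is therefore at least $\mathbb E\|R_jx\|^2/T$. Summing gives $\sum_{j=s}^{2s-1}\mathbb E\|R_jx\|^2\le T^2\|x\|^2/s$. Dividing by $s$ proves the second bound. ∎

**Lemma 11** (Individual landmarks). *Let $R$ be PSD with known diagonal $r$ and trace $T$, and let $\eta>0$. Using $O(n+nT/\sqrt\eta+n\|R\|_F^2/\eta)$ queries in expectation, one can draw $\hat R=R+Z$ such that the entries of $Z$ are centered and uncorrelated, and their variances sum to at most $\eta$ in every row and every column. Consequently, for a fixed vector $x$ and a fixed PSD matrix $X$,*
$$\mathbb E\|Zx\|^2\le\eta\|x\|^2,\qquad \mathbb E[ZXZ^\top]\preceq\eta\|X\|I. \tag{1}$$

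*Proof.* Rows and columns with $r_i=0$ vanish and are ignored. We first estimate $\rho_i=\sum_jR_{ij}^2$. Read $m=\lceil T/\sqrt\eta\rceil$ columns $j_1,\dots,j_m$, drawn independently with probabilities $r_j/T$. Set
$$X_i=\sum_{l=1}^m\frac{R_{ij_l}^2}{r_ir_{j_l}},\qquad \hat\rho_i=\frac{r_iT}{m}(1+X_i).$$
Then $\mathbb EX_i=m\rho_i/(r_iT)$ and $\mathbb E\hat\rho_i=\rho_i+r_iT/m$.

Each summand $Y$ of $X_i$ lies in $[0,1]$, so $u^Y\le1-(1-u)Y$ for $u\in(0,1]$. Hence
$$\mathbb E\frac1{1+X_i}=\int_0^1\mathbb Eu^{X_i}\,du\le\int_0^1e^{-(1-u)\mathbb EX_i}\,du\le\frac1{\mathbb EX_i}.$$
That is, $\mathbb E[1/\hat\rho_i]\le1/\rho_i$.

Let $p_{ij}=\min\{1,(\hat\rho_i+\hat\rho_j)/\eta\}$. Independently for each ordered pair, set $\hat R_{ij}=R_{ij}/p_{ij}$ with probability $p_{ij}$, and $\hat R_{ij}=0$ otherwise. Given $\hat\rho$, the entries of $Z$ are independent and centered, with variances at most $\eta R_{ij}^2/(\hat\rho_i+\hat\rho_j)$. Row $i$ thus has total variance at most $\eta\rho_i\mathbb E[1/\hat\rho_i]\le\eta$, and likewise for columns.

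The expected number of queries is at most $nm+2n(\|R\|_F^2+T^2/m)/\eta$. Finally, with $V_{ij}=\mathbb EZ_{ij}^2$, we have $\mathbb E\|Zx\|^2=\sum_{ij}V_{ij}x_j^2$, and $\mathbb E[ZXZ^\top]$ is diagonal with entries $\sum_jV_{ij}X_{jj}$. This gives (1). ∎

**Lemma 12** (Kolmogorov–Rogozin inequality [15]). *Let $X_1,\dots,X_m$ be independent, each lying in any closed interval of length $u$ with probability at most $0.51$. For $r\ge u$, their sum lies in any interval of length $r$ with probability at most $C_0r/(u\sqrt m)$, where $C_0$ is absolute.*

## Appendix B: Proof of Lemma 3

**The instance.** Set
$$g=\lfloor d/4\rfloor,\quad q=gk,\quad p=\lfloor n/(3q)\rfloor,\quad N=pq,\quad \tau=1/k,\quad \kappa=\tau/p .$$
Then $g\ge d/8$, $p\ge1$, $N\ge n/6$ and $\kappa N=g$.

Divide $q$ *blocks* into $g$ *groups* of $k$ blocks each, and let $a(b)$ be the group of block $b$. Take orthonormal vectors $u_a$ for the groups and $v_b$ for the blocks. Subscripts $a$ and $b$ denote coordinates in this basis. The matrix $K$ is the Gram matrix of the following features $\phi_i$.

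- Each block $b$ has $p$ *link* points $\sqrt\kappa(u_{a(b)}+v_b)$ and $p$ *plain* points $\sqrt\kappa\,v_b$, at fixed indices.
- There are $N$ *hidden* points $\sqrt\kappa\,s_iv_{b(i)}$. The blocks $b(i)$ and the signs $s_i$ are independent and uniform.
- All remaining points have feature $0$.

Thus $\operatorname{tr}K=4g\le d$. We generate $f_i=\langle w,\phi_i\rangle$ with $w\sim N(0,I)$.

Let $C=\sum_i\phi_i\phi_i^\top$, $G=(C+I)^{-1}$ and $\hat w=G\sum_iz_i\phi_i$, so that $(Hz)_i=\langle\hat w,\phi_i\rangle$. If block $b$ has $n_b$ hidden points, the nonzero entries of the symmetric matrix $C$ are
$$C_{aa}=1,\qquad C_{a(b),b}=\tau,\qquad C_{bb}=2\tau+\kappa n_b .$$
In particular $G$ does not depend on the signs, and it vanishes between different groups. The Schur complement $2-\sum_{b:a(b)=a}\tau^2/(1+C_{bb})$ lies in $[1,2]$. Block inversion therefore gives
$$|G_{a(b),b}|\ge\frac{\tau}{2(1+C_{bb})},\qquad G_{bb}\ge\frac1{1+C_{bb}} .\tag{2}$$
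Also, for every $x$,
$$x^\top Cx\ge\tau\sum_b\big[(x_{a(b)}+x_b)^2+x_b^2\big]\ge\tfrac12\sum_ax_a^2. \tag{3}$$

**Few points are exposed.** Call a hidden point *exposed* if it appears in an off-diagonal query with a nonzero answer. Fix a hidden point $i$, the coins, $w$, and the features and labels of all other points. For each value of $z_i$, run the algorithm while answering $0$ to all off-diagonal queries involving $i$. List, in order, the $m$ distinct blocks of the points compared with $i$.

The true run agrees with this run until $i$ is compared with a point of block $b(i)$. So $i$ is exposed exactly when $b(i)$ is on the list. Let $Y$ be the position of $b(i)$ on the list, or $m$ if it is absent. The true run makes at least $Y$ queries involving $i$.

If $b(i)$ were uniform and independent of $z_i$, then given $z_i$ the exposure probability would be $m/q$, and the mean of $Y$ would be $\sum_{j\le m}(1-\frac{j-1}q)\ge m/2$. The variable $\mathbf 1\{i\text{ exposed}\}-2Y/q\in[-2,1]$ would then have mean at most $0$.

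Given $w$, the true law of $(b(i),z_i)$ is within total variation distance $\frac1q\sum_b\sqrt\kappa|w_b|/2$ of the product of the uniform law and $N(0,1)$. Averaging over $w$ gives
$$\mathbb P[i\text{ exposed}]\le2\,\mathbb EY/q+1.5\sqrt\kappa .$$
Each query involves at most two points. An algorithm of cost $Q$ thus exposes at most $4Q/q+1.5\sqrt\kappa N$ points in expectation.

**Free points.** Let $\theta=10^{-3}$. Call a hidden point *typical* if
$$1/\Lambda\le|z_i|\le\Lambda,\qquad |w_{b(i)}|\le\Lambda,\qquad n_{b(i)}\le\Lambda p .$$
Since $z_i\sim N(0,1+\kappa)$, $w_{b(i)}\sim N(0,1)$ and $\mathbb En_{b(i)}\le2p$, an absolute constant $\Lambda$ makes each point typical with probability at least $1-\theta$.

Call a point *free* if it is typical and unexposed. For $c$ small and $k_0$ large, at most $2\theta N$ hidden points fail to be free in expectation. For $k_0$ large, the block of a typical point has $C_{bb}\le1$. By (2) it then has $|G_{a(b),b}|\ge\tau/4$ and $G_{bb}\ge1/2$.

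Given the coins, $w$, $z$ and all blocks, the signs are independent, with $\mathbb P[s_i=\pm1]\propto\exp(\pm\sqrt\kappa\,w_{b(i)}z_i)$. For a typical point and $k_0$ large, both probabilities are at least $0.49$.

Under this conditioning, the run is a decision tree that inspects only the signs of exposed points. Let $\mathcal F$ consist of the conditioned data, the exposed set and its signs. The output and the set of free points are $\mathcal F$-measurable. Given $\mathcal F$, the unexposed signs remain independent with the same laws.

**Part a.** Let $x=\sum_i\alpha_i\phi_i-\hat w$, so that $\|K\alpha-Hz\|^2=x^\top Cx$. Only link points contribute to the $u_a$ coordinate of $\sum_i\alpha_i\phi_i$. Hence $x_a$ is an $\mathcal F$-measurable quantity minus
$$\sum_i\sqrt\kappa\,G_{a,b(i)}z_is_i ,$$
where the sum runs over the unexposed hidden points of group $a$. The coefficient of a free point has magnitude at least $u=\sqrt\kappa\,\tau/(4\Lambda)$.

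Call a group *rich* if it has at least $kp/2=1/(2\kappa)$ free points. For a rich group, Lemma 12 gives
$$\mathbb P\big[|x_a|\le c_1\tau\mid\mathcal F\big]\le8\sqrt2\,C_0\Lambda c_1\le\theta .$$
Here $c_1$ is a small absolute constant, and $k_0$ is large enough that $2c_1\tau\ge u$.

The number of hidden points in a group is binomial with mean $kp$. By Chebyshev's inequality it is below $3kp/4$ with probability at most $16/(kp)\le\theta$. Any other group that is not rich has at least $kp/4$ hidden points that are not free. There are at most $2\theta N/(kp/4)=8\theta g$ such groups in expectation.

So at most $10\theta g$ groups have $|x_a|\le c_1\tau$ in expectation. By Markov's inequality, with probability at least $0.9$ this holds for at most half of the groups. Then (3) gives $\|K\alpha-Hz\|^2\ge c_1^2g/(4k^2)$.

**Part b.** For a hidden point $i$ in block $b$,
$$(Hz)_i=\kappa G_{bb}z_i+\sqrt\kappa\,s_iU_i,\qquad U_i=v_b^\top G\sum_{j\ne i}z_j\phi_j .$$
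Given the features and $w$, the variable $U_i$ is Gaussian. The plain points of block $b$ alone contribute $\tau G_{bb}^2$ to its variance. Hence $|U_i|\ge\theta\sqrt\tau\,G_{bb}$ with probability at least $1-\theta$.

Now condition on the coins, $w$, $z$, the blocks, and all signs except $s_i$. This determines $U_i$ and whether $i$ is free. If $i$ is free, it also determines $\hat y_i$, and one of the two values of $s_i$ gives $|\hat y_i-(Hz)_i|\ge\sqrt\kappa|U_i|$.

The expected fraction of hidden points with error at least $\theta\sqrt{\kappa\tau}/2$ is therefore at least $0.49(1-3\theta)\ge0.48$. This fraction is at least $0.1$ with probability at least $0.38/0.9>0.4$. In that case
$$\|\hat y-Hz\|^2\ge\theta^2N\kappa\tau/40=\theta^2g/(40k).$$
Since $g\ge d/8$, both parts follow on decreasing $c$. ∎

## Appendix C: Statistical risk

### C.1 Proof of Theorem 4

**Part 1: Utility.** Steps 1 and 2 cost $O(nd\log(d/\delta)+ns)$. Whenever Step 3 is reached, $\operatorname{tr}R\le2d$, and Lemma 10 gives $\mathbb E\|R\|_F^2\le4d^2/s$. Summing the cost in Lemma 11 over $t$ gives
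$$O\big(nL+nd/\sqrt\epsilon+nd^2/(s\epsilon)\big)=O(nd/\sqrt\epsilon).$$

Let $\mathcal E$ be the event that Step 1 succeeds. Condition on any outcome of Steps 1 and 2 in $\mathcal E$, so that $\|R\|\le1/8$ and $\|M\|\le1$. The matrices $Z_t=\hat R_t-R$ are independent of each other and of $z$. We can write $\alpha_t=A_tz$, where $A_0=0$ and $A_t=M(I-\hat R_tA_{t-1})$. Since $A=M(I-RA)$, the errors $\Delta_t=A_t-A$ satisfy
$$\Delta_t=-MR\,\Delta_{t-1}-MZ_tA_{t-1},\qquad\Delta_0=-A. \tag{4}$$

We claim that $\mathbb E\|\Delta_tx\|^2\le\|Ax\|^2$ for all $x$, and that $\mathbb E[\Delta_t\Delta_t^\top]\preceq I$. These imply
$$\mathbb E\|A_tx\|^2\le4\|Ax\|^2,\qquad \mathbb E[A_tA_t^\top]\preceq4I. \tag{5}$$
The claim holds at $t=0$. In the inductive step the cross terms in (4) vanish, because $Z_t$ is centered and independent of the past. By (1) and (5), both bounds then hold at time $t$ with the factor $1/64+4\eta_t\le1$.

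Observe that $KM=H(K_S+I+R)M=H(I+RM)$. Define
$$B_j=K(-MR)^jM=H(I+RM)(-RM)^j .$$
Then
$$\|B_j\|\le\tfrac98\,8^{-j},\qquad\|B_j\|_F\le\tfrac98\,8^{-j}\|H\|_F. \tag{6}$$
Unrolling (4) gives
$$K\alpha_L-f=h-\sum_{t=1}^LN_t, \tag{7}$$
where
$$h=Hz-f+B_{L-1}RAz,\qquad N_t=B_{L-t}Z_tA_{t-1}z .$$

For any matrix $X$ we have $\mathbb E_\xi\|Xz\|^2=\|Xf\|^2+\sigma^2\|X\|_F^2$. By (6), $\mathbb E\|B_{L-1}RAz\|^2\le(\frac98 8^{-L})^2\mathcal R$. The triangle inequality then gives
$$\mathbb E\|h\|^2\le(1+\tfrac98 8^{-L})^2\,\mathcal R\le(1+0.65\cdot2^{-L})\,\mathcal R .$$
By (1), (5) and (6),
$$\mathbb E\|N_t\|^2\le4\eta_t\big(\|B_{L-t}\|^2\|Af\|^2+\sigma^2\|B_{L-t}\|_F^2\big)\le\tfrac{81}{64}\,2^{-L}\,32^{-(L-t)}\,\mathcal R .$$
These bounds sum to at most $1.35\cdot2^{-L}\mathcal R$.

Given $z$, the vector $h$ is fixed and the $N_t$ are martingale differences. All cross terms in (7) therefore vanish, and
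$$\mathbb E\|K\alpha_L-f\|^2\le(1+2\cdot2^{-L})\,\mathcal R\le(1+\epsilon)\,\mathcal R .$$

**Part 2: Tightness.** Run an $(\epsilon,1/3)$-competitive algorithm on the distribution of Lemma 3. Given $K$, the posterior mean of $f$ is $Hz$, and the average of $\mathcal R$ over $f$ is $\operatorname{tr}H$. Hence, conditionally on $K$ and the coins,
$$\mathbb E\|\hat y-f\|^2=\operatorname{tr}H+\mathbb E\|\hat y-Hz\|^2 .$$
The event $\mathcal E$ depends only on $K$ and the coins. Averaging Definition 2 over $f$ and $K$ thus gives
$$\mathbb E\big[\|\hat y-Hz\|^2\,\mathbf 1_{\mathcal E}\big]\le\epsilon d. \tag{8}$$

Take $k=\lfloor\min\{\sqrt{c/(4\epsilon)},\,n/d\}\rfloor$, which is at least $k_0$ under our standing assumption. If the cost were at most $cndk$, Lemma 3a would make the left side of (8) at least $(0.9-\frac13)cd/k^2>\epsilon d$. So the cost exceeds $cndk$. ∎

### C.2 Proof of Theorem 5

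In Lemma 11, raise each $p_{ij}$ to at least $\min\{1,r_ir_j/\eta^2\}$. This only lowers variances. Since $R_{ij}^2\le r_ir_j$, every entry of $Z_t$ now has variance at most $\eta_t^2$. The extra cost is at most $\sum_t4d^2/\eta_t^2=O(d^2/\epsilon^2)$.

Condition as in C.1. Write $h=h_0+\Gamma\xi$, so that $\|h_0\|^2+\sigma^2\|\Gamma\|_F^2\le2\mathcal R$. Then $\mathbb E_\xi\langle h,N_t\rangle=\langle Z_t,W_t\rangle$, where
$$W_t=B_{L-t}^\top h_0\,(A_{t-1}f)^\top+\sigma^2\big(A_{t-1}\Gamma^\top B_{L-t}\big)^\top .$$
Apply the first bound in (5) to $f$ and to each column of $\Gamma^\top B_{L-t}$, and then use (6):
$$\big(\mathbb E\|W_t\|_F^2\big)^{1/2}\le2\|B_{L-t}\|\,\|h_0\|\,\|Af\|+2\sigma^2\|\Gamma\|_F\|B_{L-t}\|_F=O\big(8^{-(L-t)}\mathcal R\big).$$
The matrix $Z_t$ is independent of $W_t$ and has uncorrelated centered entries. So $\mathbb E|\langle Z_t,W_t\rangle|=O(\eta_t8^{-(L-t)}\mathcal R)$, and these terms sum to $O(\epsilon\mathcal R)$.

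Expanding the square of (7) and using the bounds of C.1, the positive part of $\mathbb E_\xi\|K\alpha_L-f\|^2-\mathcal R$ has expectation $O(\epsilon\mathcal R)$. Divide $\epsilon$ by a constant and apply Markov's inequality. ∎

### C.3 Proof of Theorem 6

**Part 1: Utility.** The cost is that of Steps 1 and 2. Condition on a successful Step 1. Since $\hat y=(I-M)z$, the risk given $S$ is $\|Mf\|^2+\sigma^2\|I-M\|_F^2$.

The eigenvalues of $K_S$ are at most those of $K$, so $\|I-M\|_F\le\|H\|_F$. Also $M=A+MRA$, so $\|Mf\|\le\|Af\|+\|RAf\|$. Lemma 10 gives
$$\mathbb E\|Mf\|^2\le(1+2d/s)^2\|Af\|^2\le(1+\epsilon)\|Af\|^2 .$$

**Part 2: Tightness.** Inequality (8) holds for value algorithms as well. Take $k=\lfloor\min\{c/(16\epsilon),n/d\}\rfloor$. If the cost were at most $cndk$, Lemma 3b would make its left side at least $(0.4-\frac13)cd/k>\epsilon d$. ∎

## Appendix D: Proof of Theorem 8

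With $e=\alpha-\alpha^*$, we have
$$J(\alpha)-J(\alpha^*)=\|H^{1/2}(K+I)e\|^2\ge\|Ke\|^2,\qquad J(\alpha^*)=z^\top Az\ge\|\alpha^*\|^2 .$$

**Part 1: Utility.** Run Step 1 with $\delta=1/10$ and with $1/8$ replaced by a parameter $\gamma\le1/8$. Take $S=S_0$, and let $r$ be the diagonal of $R$. In Step 3, if the current iterate is $x\ne0$, keep and rescale the entries of $R$ independently, with probabilities
$$p_{ij}=\min\Big\{1,\ \frac{n\,r_i\,x_j^2}{\gamma\|x\|^2}\Big\}.$$
Each iteration costs at most $2nd/\gamma$.

Suppose Step 1 succeeds, so that $\sum_jR_{ij}^2\le\gamma r_i$. Given the past, the error $\zeta_t=(\hat R_t-R)\alpha_{t-1}$ then has independent centered coordinates, each of variance at most $\gamma^2\|\alpha_{t-1}\|^2/n$. The induction leading to (5) again gives $\mathbb E\|\alpha_t\|^2\le4\|\alpha^*\|^2$.

Put $B'_j=H^{1/2}(I+RM)(-RM)^j$. Then $\|B'_j\|\le\frac98 8^{-j}$ and $\|B_j'\|_F\le\frac98 8^{-j}\sqrt d$. Unrolling as before,
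$$H^{1/2}(K+I)(\alpha_L-\alpha^*)=B'_{L-1}R\alpha^*-\sum_tB'_{L-t}\zeta_t .$$
Hence $\mathbb E[J(\alpha_L)]-J(\alpha^*)=O(64^{-L}+d\gamma^2/n)\,J(\alpha^*)$.

Take $L=\Theta(\log(2/\epsilon))$ large enough, and $\gamma=\min\{1/8,c_2\sqrt{n\epsilon/d}\}$ with $c_2$ small. Markov's inequality gives the guarantee. The total cost is $O((nd/\gamma)\log(d/\epsilon))$, as claimed.

**Part 2: Tightness.** In the distribution of Lemma 3, $z\sim N(0,K+I)$ given $K$. So $\mathbb EJ(\alpha^*)=n$, and $J(\alpha^*)\le10n$ with probability at least $0.9$. An algorithm of cost at most $cndk$ therefore has relative error at least $cd/(10nk^2)$ with probability at least $0.8$.

Take $k=\lfloor\min\{\sqrt{cd/(20n\epsilon)},\,n/d\}\rfloor$. If $k\ge k_0$, the cost must exceed $cndk$, which is the claimed bound. Otherwise $\sqrt{nd^3/\epsilon}=O(nd)$, and it remains to prove a bound of $\Omega(nd)$.

Let $g=\lfloor(d-1)/2\rfloor\ge4$, $N=n-g$ and $\Lambda=4\sqrt{2g}$. Take orthonormal vectors $e_0,e_b,e'_b$ for $b\in[g]$. In the instance $K^0$, point $b\le g$ has feature $e_b$ and label $1$. Each of the other $N$ points has label $0$ and feature $\Lambda e'_{b(i)}$, with the $b(i)$ independent and uniform.

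Choose one of these $N$ points, $i^*$, and an index $b^*\in[g]$, uniformly and independently. Form $K^\pm$ by replacing the feature of $i^*$ with $\pm\Lambda e_{b^*}$, and $K^\emptyset$ by replacing it with $\Lambda e_0$. All four matrices have rank at most $d$. Run an algorithm of cost $Q$ on all four with the same coins.

Let $m$ be the number of distinct directions compared with $i^*$ in the run on $K^\emptyset$, capped at $g$. The run on $K^0$ reaches the $j$-th of them with probability at least $1-(j-1)/g$ over $b(i^*)$. That run is independent of $i^*$, so it makes at most $2Q/N$ queries involving $i^*$ in expectation. Hence $\mathbb Em\le4Q/N$.

The runs on $K^\pm$ leave the run on $K^\emptyset$ only if $i^*$ is compared with point $b^*$. This has probability at most $\mathbb Em/g\le4Q/(Ng)$.

Both runs on $K^\pm$ succeed with probability at least $1/3$. Suppose that they do, and that both return the output $\alpha$ of the run on $K^\emptyset$. Since $J(\alpha^*)\le J(0)=g$, the loss at $i^*$ is at most $2g$. So $|\alpha_{b^*}\pm\Lambda\alpha_{i^*}|\le1/4$ for both signs, which gives $|\alpha_{b^*}|\le1/4$.

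The objective separates over the orthonormal directions, and each $b\ne b^*$ contributes $2(\alpha_b-\frac12)^2$ to the excess. Thus at most $8\epsilon g+1$ indices $b\le g$ have $|\alpha_b|\le1/4$. Since $\alpha$ is independent of $b^*$, the probability that this set is so small and contains $b^*$ is at most $8\epsilon+1/g$. We conclude that
$$\frac13\le\frac{4Q}{Ng}+8\epsilon+\frac14 .$$
For $\epsilon\le1/200$ this gives $Q\ge Ng/100=\Omega(nd)$. ∎
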